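# Error Exponents of the Binary State Symmetric Channel without Feedback, and a Zero-Rate Transition at Polylogarithmically Many Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** With feedback, the Binary State Symmetric Channel (BSSC) is a relabelled binary memoryless channel $V$. Without feedback it still has the capacity of $V$. We ask whether the error exponent without feedback can tell the two apart, excluding noiseless and zero-capacity channels. We show that the reliability functions coincide from the critical rate to capacity, and in the limit of vanishing rate. If all transition probabilities are positive, the exponents also coincide whenever the number of messages $M$ grows subexponentially in the block length $n$. If one transition probability is zero, they need not. For $M\to\infty$ with $M\le(\ln n)^{1+o(1)}$, the exponent of the BSSC is exactly twice that of $V$. For $M=(\ln n)^r$, $r\ge1$, it is at least $1+1/r$ times that of $V$. The advantage disappears when $\ln M/\ln\ln n\to\infty$ and $M$ is subexponential. Thus the two zero-rate limits which Shannon, Gallager and Berlekamp proved equal for memoryless channels differ by a factor of two on an indecomposable two-state channel. For $1<r<\infty$ we obtain bounds, but not the exact exponent.

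## I. Introduction

Shannon, Gallager and Berlekamp [4] determined the zero-rate error exponent of every Discrete Memoryless Channel (DMC) $U$ whose zero-error capacity is zero. Let $P_e(n,M)$ be the least error probability with $M$ messages and block length $n$. Their theorem [4, Part II, Theorem 4] states that

$$\lim_{M\to\infty}\limsup_{n\to\infty}-\frac1n\ln P_e(n,M)=\max_{p}\sum_{a,a'}p(a)p(a')\Big(-\ln\sum_b\sqrt{U(b|a)U(b|a')}\Big).\tag{1}$$

By the expurgated bound [3], the right side is also the limit of the reliability function as the rate tends to zero. Hence the exponent is the same for every unbounded subexponential number of messages.

Kourtellaris, Charalambous and Tzortzis [1] study channels with unit memory on the previous output which behave like DMCs, in that their feedback capacity is a single letter expression at every block length. Their main example is the BSSC. With feedback, the BSSC is equivalent to a binary DMC $V$, and [1] bounds its error probability in that setting. Without feedback there is no such equivalence, yet the capacity is unchanged [2].

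Our objective is to find out how far this resemblance extends: *without feedback, does the BSSC have the error exponents of $V$?*

### A. Main Results and Methodology

Let $E_*$ be the zero-rate exponent (1) of $V$. Throughout, the BSSC is neither noiseless nor of zero capacity.

First, we show that the memory is invisible at both ends of the reliability function.

- (a) From the critical rate to capacity, the reliability function of the BSSC equals that of $V$ (Theorem III.1).
- (b) As the rate tends to zero, it tends to $E_*$ (Theorems III.2 and IV.1).
- (c) If all transition probabilities are positive, the exponent is $E_*$ for every unbounded subexponential number of messages (Theorem III.2).

Second, we treat the remaining BSSCs. Up to relabelling, these deliver the input with probability $1-\epsilon$ and otherwise repeat the previous output. Here $V$ is a Z-channel and $E_*=\frac14\ln\frac1\epsilon$. Our main result, Theorem IV.1, shows that the memory now helps. For unbounded subexponential $M_n$ with $\ln M_n/\ln\ln n\to r$, the exponent is as follows.

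| | $0\le r\le1$ | $1<r<\infty$ | $r=\infty$ |
|---|---|---|---|
| Z-channel | $E_*$ | $E_*$ | $E_*$ |
| BSSC | $2E_*$ | at least $(1+1/r)E_*$; tends to $E_*$ as $r\to\infty$ | $E_*$ |

The proof of (1) rests on the fact that a large code contains two codewords whose likelihood ratio is nearly balanced. On the BSSC, a slowly varying input forces the output to vary slowly. This unbalances every pair of square waves with very different periods, and there are about $\ln n$ periods to choose from.

The converse shows that this resource is limited. Up to a small error, the imbalance of a pair is determined by summaries of the two codewords that take $O(\ln\ln n)$ nats per position. An entropy argument then finds a balanced pair in every code of size $(\ln n)^{r}$, for $r$ large.

### B. Relation to the Literature

Permuter, Asnani and Weissman [2] proved that feedback does not increase the capacity of the BSSC, which they call the POST$(a,b)$ channel. The channel of Section IV is their POST$(\epsilon)$ channel. They build an input recursively and prove it nonnegative through an invariant interval, and Appendix A adapts this idea to Gallager's function. Zhang, Chen and Wang [7] recently extended the capacity equality to approximately memoryless surjective channels. Neither result concerns error exponents.

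The closest zero-rate result is due to Merhav [5]. He extended the single letter zero-rate formula to finite-state channels whose state is a deterministic function of past inputs, under irreducibility and approachability conditions. The state of the BSSC is its noisy output, so that result does not apply. A recent preprint [8] shows that, with feedback, the exponent of a DMC at a positive zero-error capacity can depend on subexponential factors in $M$. The effect found here needs neither feedback nor a positive zero-error capacity.

Square waves with widely separated periods were used for deletion problems by Bukh and Ma [9], and in concatenated codes by Bukh, Guruswami and Håstad [10]. Guruswami, He and Li [11] used multiscale statistics and entropy increments to bound deletion codes. We borrow these themes. Finding a balanced pair is the subject of Komlós's lemma [12], and Lemma IV.3 is in the spirit of Ahlswede's wringing technique [13].

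Section II gives the formulation. Section III treats the regimes in which the BSSC behaves like $V$, Section IV proves the main theorem, and Section V concludes.

## II. Formulation & Preliminary Results

### A. Notation and Definitions

Logarithms are natural, $d_H$ is Hamming distance, and $h_2$ is the binary entropy function. Inputs and outputs take values in $\{+1,-1\}$.

**Definition II.1** (The BSSC and its memoryless counterpart). Let $V$ be the binary DMC with $V(+|+)=\alpha$ and $V(-|-)=\beta$. The BSSC$(\alpha,\beta)$ with initial state $y_0=b$ is

$$W_b(y|x)=\prod_{i=1}^nV(y_iy_{i-1}\,|\,x_iy_{i-1}).$$

The initial state is known to the encoder and the decoder, and we omit it when it is fixed. With feedback, the encoder can choose $x_iy_{i-1}$ and the decoder sees $y_iy_{i-1}$, so the BSSC becomes $V$ with feedback.

Negating the inputs maps $(\alpha,\beta)$ to $(1-\beta,1-\alpha)$. Multiplying the $i$th input and output by $(-1)^i$ maps it to $(\beta,\alpha)$. Having excluded noiseless and zero-capacity channels, we may therefore assume

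$$\alpha+\beta>1,\qquad \beta\le\alpha,\qquad\beta<1 .$$

All transition probabilities are then positive unless $\alpha=1$. Put

$$d_B=-\ln\big(\sqrt{\alpha(1-\beta)}+\sqrt{(1-\alpha)\beta}\big),\qquad E_*=d_B/2 .$$

**Definition II.2** (Error exponents). $P_e(n,M)$ is the least maximal error probability of a code without feedback for the BSSC. For a sequence $M_n$, we write $\underline E$ and $\overline E$ for the lower and upper limits of $-\frac1n\ln P_e(n,M_n)$. For $M_n=\lceil e^{nR}\rceil$ we write $\underline E(R)$ and $\overline E(R)$.

Note that $P_e(n,M)$ is nonincreasing in $n$ and nondecreasing in $M$.

### B. Pairs of Codewords

Define $\pi(x,x')=\sum_y\min\{W(y|x),W(y|x')\}$. A code containing $x$ and $x'$ has maximal error probability at least $\pi(x,x')/2$.

**Lemma II.1** (Elementary bounds).

- (a) $\sum_y\sqrt{W(y|x)W(y|x')}=e^{-d_B\,d_H(x,x')}$.
- (b) If $\ln M_n=o(n)$, then $\underline E\ge E_*$. Also $\lim_{R\downarrow0}\underline E(R)\ge E_*$.
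- (c) If $M_n\ge M\ge2$ for large $n$, then $\overline E\le 2E_*M/(M-1)$.

*Proof.* (a) Sum over $y_n,y_{n-1},\dots,y_1$ in turn. Whatever $y_{i-1}$ is, the sum over $y_i$ equals $1$ if $x_i=x_i'$ and $e^{-d_B}$ otherwise.

(b) For each $\delta>0$ there are codes of positive rate and minimum distance $(\frac12-\delta)n$. Apply (a) and the union bound.

(c) By Cauchy–Schwarz and (a), $\pi(x,x')\ge\frac12e^{-2d_Bd_H(x,x')}$. By the Plotkin bound, some pair has $d_H\le nM/(2(M-1))$. ∎

## III. Regimes in Which the BSSC Behaves Like a Memoryless Channel

### A. Rates above the Critical Rate

Let $C$, $R_{cr}$ and $E_0(\rho)$ be the capacity, the critical rate and the optimized Gallager function of $V$.

**Theorem III.1** (Single letter reliability function).

(a) For every $n$ and $0<\rho\le1$, there is a distribution $P$ on $\{\pm1\}^n$ such that

$$\sum_y\Big[\sum_xP(x)W(y|x)^{1/(1+\rho)}\Big]^{1+\rho}=e^{-nE_0(\rho)} .$$

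Consequently $P_e(n,M)\le4M^\rho e^{-nE_0(\rho)}$.

(b) For $R_{cr}\le R<C$,

$$\underline E(R)=\overline E(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},$$

and feedback does not increase this exponent.

*Proof.* The identity in (a) is proved in Appendix A. The bound follows by applying Gallager's theorem [3, Theorem 5.6.1] to $2M$ codewords and discarding the worse half.

For (b), Nakiboğlu [6, Theorem 1] proved that the sphere packing exponent of a DMC bounds the exponent of feedback codes, at all rates strictly between its order-zero Rényi capacity and its capacity. The former is zero for $V$, since the output $+$ is reachable from both inputs. For $R\ge R_{cr}$ the sphere packing exponent equals the displayed maximum, which (a) achieves. ∎

### B. Zero Rate with Positive Transition Probabilities

**Theorem III.2** (Zero-rate exponent for $\alpha<1$). Let $\alpha<1$. If $M_n\to\infty$ and $\ln M_n=o(n)$, then $\underline E=\overline E=E_*$. Moreover, $\underline E(R)$ and $\overline E(R)$ tend to $E_*$ as $R\downarrow0$.

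*Proof.* By Lemma II.1(b), it suffices to show that $\overline E\le E_*$ whenever $M_n\to\infty$.

Let $U$ be the DMC given by $k$ uses of the BSSC from state $+$, and let $c>0$ be the least entry of $V$. The initial state affects only the first factor of a block. Hence $W_b(y|x)\ge c^N U^N(y|x)$ for words of length $Nk$.

By Lemma II.1(a), the right side of (1) for $U$ is $kd_B/2$. Therefore $\overline E\le E_*+\frac1k\ln\frac1c$. Let $k\to\infty$. ∎

## IV. The BSSC with a Zero Transition Probability

In this section $\alpha=1$ and $\beta=1-\epsilon$, with $0<\epsilon<1$. Thus $Y_i=x_i$ with probability $1-\epsilon$, and $Y_i=Y_{i-1}$ otherwise. The channel is indecomposable, because any input leads from both states to a common state with positive probability.

**Theorem IV.1** (Transition at polylogarithmically many messages). Let $E_*=\frac14\ln\frac1\epsilon$. Suppose that $M_n\to\infty$, $\ln M_n=o(n)$, and $\ln M_n/\ln\ln n\to r\in[0,\infty]$.

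(a) If $r\le1$, then $\underline E=\overline E=2E_*$.

(b) If $1<r<\infty$, then

$$(1+1/r)E_*\le\underline E\le\overline E\le E_*+g(r),$$

where $g\le E_*$ and, for fixed $\epsilon$, $g(r)=O\big((\ln\ln r)^2/\ln r\big)$ as $r\to\infty$.

(c) If $r=\infty$, then $\underline E=\overline E=E_*$.

Moreover, $\underline E(R)$ and $\overline E(R)$ tend to $E_*$ as $R\downarrow0$, whereas the left side of (1) equals $2E_*$.

In view of Lemma II.1, the theorem follows from Theorems IV.2 and IV.3 below. For the estimate of $g$, take $K$ of order $\ln r/\ln\ln r$ in Theorem IV.3.

### A. Direct Part

**Theorem IV.2** (Achievability). If $1\le r<\infty$ and $\limsup\ln M_n/\ln\ln n\le r$, then $\underline E\ge(1+1/r)E_*$.

*Proof.* Call $y$ *compatible* with $x$ if $y_i\in\{y_{i-1},x_i\}$ for all $i$. The output is always compatible with the input.

*Inner code.* Fix an even $D\ge6$. Put $N=\lfloor\ln n/(2\ln D)\rfloor$ and $n_0=D^N\le\sqrt n$. For $0\le j<N$, let $c^{(j)}$ be the word of length $n_0$ made of alternating runs of length $D^j$.

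Suppose $c^{(j)}$ is sent, and let $j'>j$. Each run of $c^{(j')}$ covers $p\ge D/2$ full periods of $c^{(j)}$, each of length $2\ell$, where $\ell=D^j$. An output compatible with $c^{(j')}$ changes at most once during this run. So it does not change in at least $p-1$ of the periods.

From either state, a period passes without a change with probability $\epsilon^\ell$. The run is therefore compatible with conditional probability at most $p\,\epsilon^{\ell(p-1)}$. Multiplying over the runs gives, for either initial state,

$$\Pr\{Y\text{ is compatible with }c^{(j')}\mid c^{(j)}\}\le e^{-\gamma_Dn_0},\qquad\gamma_D=\Big(\frac12-\frac1D\Big)\ln\frac1\epsilon-\frac{\ln(D/2)}D.\tag{2}$$

Note that $\gamma_D\to2E_*$ as $D\to\infty$.

*Outer code.* Fix $k\ge1$ and put

$$J=\lfloor r(k+1)\rfloor+1,\qquad Q=\lfloor N^{1/(k+1)}\rfloor,\qquad B=\lfloor Q/\ln Q\rfloor .$$

Then $\ln B^J/\ln\ln n\to J/(k+1)>r$. So for large $n$ we can label the messages by strings $m\in\{0,\dots,B-1\}^J$, ordered lexicographically. Set $m_{J+1}=0$.

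We define a random map $\varphi$ from messages to $\{0,\dots,N-1\}$. Let $I$ consist of $J+1$ and a uniformly random $k$-subset of $\{1,\dots,J\}$. To each string of length at most $J$, attach an independent uniform $\zeta\in\{0,\dots,Q-1\}$. The base $Q$ digits of $\varphi(m)$, most significant first, are

$$m_j+\zeta(m_1,\dots,m_{j-1})\pmod Q,\qquad j\in I\text{ in increasing order}.$$

Let $m<m'$ first differ at $j_0$. The digits indexed by $j<j_0$ coincide.

- If $j_0\in I$, then $\varphi(m)<\varphi(m')$ unless digit $j_0$ wraps around, which has probability at most $B/Q$.
- If $j_0\notin I$, the next digits of $\varphi(m)$ and $\varphi(m')$ are independent and uniform.

Hence, uniformly over $m<m'$,

$$\Pr\{\varphi(m)<\varphi(m')\}\ge\tfrac12(1+k/J)-o(1).$$

Draw $n_1=\lfloor n/n_0\rfloor$ independent copies $\varphi_t$, and fix $\delta>0$. There are polylogarithmically many pairs and $n_1\ge\sqrt n-1$. By Hoeffding's inequality, for large $n$ some realization has the following property: for every $m<m'$, we have $\varphi_t(m)<\varphi_t(m')$ for at least $(\frac12(1+k/J)-\delta)n_1$ values of $t$.

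*Coding.* Encode $m$ as $c^{(\varphi_1(m))}\cdots c^{(\varphi_{n_1}(m))}$, padded to length $n$. Decode to the largest message whose codeword is compatible with the output.

If $m$ is sent, an error requires some $m'>m$ to be compatible. Applying (2) block by block gives

$$P_e(n,M_n)\le M_n\exp\big\{-\gamma_Dn_0n_1\big(\tfrac12(1+k/J)-\delta\big)\big\}.$$

Let $n\to\infty$, and then $\delta\to0$ and $D,k\to\infty$. Since $k/J\to1/r$, the claim follows. ∎

### B. Converse Part

**Theorem IV.3** (Converse). Let $K\ge52$ be an integer and $r_K=576K^{2K+6}+1$. If $M_n\ge(\ln n)^{r_K}$ for large $n$, then

$$\overline E\le E_*+\frac{52}K\ln\frac1\epsilon+h_2\Big(\frac{26}K\Big).$$

*1) Common outputs.* Let $\omega_1,\dots,\omega_n$ be independent, equal to $1$ with probability $1-\epsilon$ and to $0$ otherwise. For a pair $x,x'$ put

$$z_i=\omega_i\,\frac{x_i+x_i'}2,\qquad w_i=\frac{x_i-x_i'}2,\qquad L(y)=\sum_iw_iy_i .$$

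Define $y(\omega)$ by $y_0=b$, $y_i=z_i$ if $z_i\ne0$, and $y_i=y_{i-1}$ otherwise.

An output possible under both $x$ and $x'$ cannot change where they disagree. At such a position, one codeword contributes the factor $1$ and the other the factor $\epsilon$. It follows that $y(\omega)$ has law $\epsilon^{-d_H(x,x')/2}\sqrt{W(y|x)W(y|x')}$, and that $W(y|x')/W(y|x)=\epsilon^{L(y)}$ on its support. Thus

$$\pi(x,x')=\epsilon^{d_H(x,x')/2}\;\mathbf E\big[\epsilon^{|L(y(\omega))|/2}\big].\tag{3}$$

We need a pair for which $d_H$ is not much above $n/2$ and $L$ is small with non-negligible probability. The difficulty is that one isolated agreement can determine $y(\omega)$ over a long stretch. We therefore approximate $y(\omega)$ by a sequence that depends only on local averages.

*2) Exit signs.* Fix $\omega$. For $1\le\ell\le i$, let $A_i(\ell)=\frac1\ell\sum_{j=i-\ell+1}^iz_j$. For $u=0,\dots,K+1$, put

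$$\theta_+(u)=K^{u-K-2},\qquad\theta_-(u)=K^{-u-1}.$$

Scan $A_i(1),\dots,A_i(i)$ for the first term outside the interval $(-\theta_-(u),\theta_+(u))$. Let $\psi^u_i$ be the sign of that term, and let $\psi_i^u=b$ if there is none. Note that $\psi^u_i=z_i$ whenever $z_i\neq0$.

For $1\le u\le K$, call position $i$ *stable* if $\psi_i^{u-1}=\psi_i^{u+1}$. Let $\nu_u$ be the number of unstable positions. Since $\psi_i^u$ is nonincreasing in $u$, each position is unstable for at most two values of $u$. So

$$\frac1K\sum_{u=1}^K\nu_u\le\frac{2n}K.\tag{4}$$

Call $y$ *admissible* if $y_0=b$ and $y_i\in\{y_{i-1},z_i\}$ for all $i$.

**Lemma IV.1** (Exit signs are nearly admissible). For $1\le u\le K$, there are an admissible $y$ and a set $G$ of stable positions such that $y_i=\psi_i^u$ on $G$, and $G$ omits at most $\nu_u+4n/K$ positions.

*Proof.* See Appendix B. ∎

**Lemma IV.2** (Short summaries). Fix an integer $q\ge2$. For all large $n$ and every $\omega$, there are functions $T_1,\dots,T_n$ on $\{\pm1\}^n$ with the following properties.

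- (a) $T_i(x)$ determines $x_i$, and it determines each average $\frac1\ell\sum_{j=i-\ell+1}^i\omega_jx_j$, $\ell\le i$, to within $4/q$.
- (b) For every random word $X$, $\frac1n\sum_iH(T_i(X))\le9q^2\ln\ln n$.

*Proof.* See Appendix C. ∎

*3) A subcode on which the summaries concentrate.*

**Lemma IV.3** (Subcode selection). Let $T_1,\dots,T_n$ be functions on a finite set $\mathcal C$, with $\frac1n\sum_iH(T_i(X))\le H_0$ for $X$ uniform on $\mathcal C$. Then there is $S\subseteq\mathcal C$ with $|S|\ge|\mathcal C|e^{-K^2H_0}$ and the following property. If $X,X'$ are independent and uniform on $S$, then every function

$$\Phi(x,x')=\frac1n\sum_i\phi_i(T_i(x),T_i(x')),\qquad|\phi_i|\le1,\tag{5}$$

satisfies $\mathbf E|\Phi(X,X')-\mathbf E\Phi(X,X')|\le3/K$.

*Proof.* Choose a nonempty $S$ maximizing

$$\ln|S|-K^2\cdot\frac1n\sum_iH(T_i(X)),\qquad X\text{ uniform on }S.$$

Comparison with $\mathcal C$ gives the bound on $|S|$.

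Let $\xi$ be any $\pm1$-valued function of $X$. Compare $S$ with each of the two parts into which $\xi$ splits it, and average with the probabilities of the parts. This gives

$$\frac1n\sum_iI(\xi;T_i(X))\le\frac{H(\xi)}{K^2}\le\frac1{K^2}.$$

Fix $x'$, put $m(x')=\mathbf E\Phi(X,x')$, and let $\xi$ be the sign of $\Phi(X,x')-m(x')$. By Pinsker's and Jensen's inequalities,

$$\mathbf E|\Phi(X,x')-m(x')|=\frac1n\sum_i\operatorname{Cov}\big(\xi,\phi_i(T_i(X),T_i(x'))\big)\le\frac1n\sum_i\sqrt{2I(\xi;T_i(X))}\le\frac{\sqrt2}K.$$

Likewise $\mathbf E|\Phi(X,X')-\tilde m(X)|\le\sqrt2/K$, where $\tilde m(x)=\mathbf E\Phi(x,X')$. Conditioning on $X'$ in this last bound gives $\mathbf E|m(X')-\mathbf E\Phi|\le\sqrt2/K$. The triangle inequality finishes the proof. ∎

*4) Proof of Theorem IV.3.* Let $\mathcal C$ be a set of $M=\lceil(\ln n)^{r_K}\rceil$ codewords. We may assume they are distinct, since otherwise the error probability is at least $1/2$. Put $\delta=26/K$.

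Fix $\omega$, and apply Lemma IV.2 with $q=8K^{K+2}$. Then $T_i(x)$ and $T_i(x')$ give estimates of all the $A_i(\ell)$, symmetric in the two words. Their error is at most $\frac12K^{-K-2}$, which is half the smallest threshold.

Let $\hat\psi_i^u$ be the exit sign computed from these estimates. Consecutive thresholds differ by a factor $K\ge2$. Hence $\psi_i^{u+1}=+$ implies $\hat\psi^u_i=+$, and $\psi_i^{u-1}=-$ implies $\hat\psi^u_i=-$. So $\hat\psi_i^u=\psi_i^u$ at every stable position.

The functions

$$F_u(x,x')=\frac1n\sum_iw_i\hat\psi_i^u,\qquad\Delta(x,x')=\frac1nd_H(x,x')$$

have the form (5). Since $9q^2K^2=r_K-1$, Lemma IV.3 gives a subcode $S$ with $|S|\ge\ln n\ge K$. For $X,X'$ independent and uniform on $S$, we have $\mathbf EF_u=0$ because $F_u$ is antisymmetric. Also $\mathbf E\Delta\le\frac12$.

Take $u$ uniform on $\{1,\dots,K\}$. By Lemma IV.3 and (4),

$$\mathbf E\Big[|F_u|+(\Delta-\tfrac12)^++\frac{\nu_u}n+\mathbf 1\{X=X'\}\Big]\le\frac{3+3+2+1}K=\frac9K .$$

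Fix $x,x',u$ for which the bracket is at most $9/K$. Then $x\ne x'$ and $d_H(x,x')\le(\frac12+\delta)n$. The sequence $y$ of Lemma IV.1 equals $\hat\psi^u$ on $G$, so

$$|L(y)|\le n|F_u|+2(\nu_u+4n/K)\le\delta n .$$

Every position with $z_i=-y_i$ lies outside $G$, so there are at most $\delta n$ of them. Change $\omega_i$ from $1$ to $0$ at these positions, and call the result $\omega'$. Since $y$ is admissible, $y=y(\omega')$.

We have assigned a pair $(x,x')$ and a pattern $\omega'$ to every $\omega$. Some pair is assigned with probability at least $M^{-2}$. Each $\omega'$ comes from at most $e^{nh_2(\delta)}$ patterns $\omega$, and $\Pr(\omega')\ge\epsilon^{\delta n}\Pr(\omega)$. For this pair, therefore,

$$\Pr\{|L(y(\omega))|\le\delta n\}\ge M^{-2}e^{-nh_2(\delta)}\epsilon^{\delta n}.$$

By (3), $\pi(x,x')\ge M^{-2}e^{-nh_2(\delta)}\epsilon^{(1/4+2\delta)n}$. Since $\ln M=o(n)$, the theorem follows. ∎

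### C. A Special Case

The channel $\alpha=1$, $\beta=\frac12$ is the "best and worst" example of [1]. Its memoryless counterpart has zero-rate exponent $\frac14$ bit per use. Without feedback, the BSSC has exponent exactly $\frac12$ bit for $\lceil\ln n\rceil$ messages, at least $\frac38$ bit for $\lceil\ln n\rceil^2$ messages, and exactly $\frac14$ bit for $n$ messages.

## V. Conclusions

Without feedback, the BSSC has the reliability function of its memoryless counterpart above the critical rate and in the limit of vanishing rate. When a transition probability is zero, its memory nevertheless doubles the zero-rate exponent for up to $(\ln n)^{1+o(1)}$ messages. Within the subexponential range, a gain persists for every polylogarithmic number of messages and vanishes beyond that.

Two questions remain. We do not know whether $(1+1/r)E_*$ is the exact exponent for $1<r<\infty$. We also do not know whether the reliability functions of the BSSC and of $V$ agree for $0<R<R_{cr}$.

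## Appendix A: Proof of Theorem III.1(a)

The notation is local to this appendix. Write

$$V(+|s)^{1/(1+\rho)}=A_+(1+us),\qquad V(-|s)^{1/(1+\rho)}=A_-(1-vs),$$

with $u,v\in(0,1]$. For an input of mean $\kappa$, put $X=1+u\kappa$ and $Y=1-v\kappa$. Gallager's sum for $V$ is

$$G(\kappa)=(A_+X)^{1+\rho}+(A_-Y)^{1+\rho}.$$

It is strictly convex and $G(\pm1)=1$. So its minimizer $\kappa$ is interior, and it satisfies $uA_+^{1+\rho}X^\rho=vA_-^{1+\rho}Y^\rho$.

*A bound on the minimizer.* Let $S(t)$ be the power mean of order $\rho$ of the uniform law on $[1-t,1+t]$. Computing $V(+|+)-V(+|-)$ and $V(-|-)-V(-|+)$ gives

$$2(1+\rho)uA_+^{1+\rho}S(u)^\rho=\alpha+\beta-1=2(1+\rho)vA_-^{1+\rho}S(v)^\rho .$$

Hence $X/Y=S(u)/S(v)$. The power means of orders $-2$ and $1$ are $\sqrt{1-t^2}$ and $1$, and $S(t)$ lies between them. Therefore

$$X^2-Y^2\le v^2X^2,\qquad Y^2-X^2\le u^2Y^2 .$$

Put $c=(vX-uY)/(u+v)$ and $\lambda=(X+Y)/(u+v)$. We have $vX+uY=u+v$ and $X-Y=(u+v)\kappa$. It follows that $|c|<1$, $\lambda\ge1$, and

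$$-\tfrac14(1-c)^2\le\lambda\kappa\le\tfrac14(1+c)^2.\tag{6}$$

*An invariant interval.* We claim that there is $w\in[0,1)$ with

$$|\lambda\kappa+c\tau|\le w(1+\tau)\qquad\text{for }|\tau|\le w.\tag{7}$$

Both (6) and (7) are invariant under $(\kappa,c)\mapsto(-\kappa,-c)$, so assume $\kappa\ge0$. By (6) and continuity, some $w\in[0,\frac{1+c}2]$ satisfies $w(1-|c-w|)=\lambda\kappa$.

It suffices to check (7) at $\tau=\pm w$. The two upper bounds read $\lambda\kappa\le w(1\mp(c-w))$, which hold by the choice of $w$. The lower bound at $\tau=w$ holds because $c>-1$. The lower bound at $\tau=-w$ holds because

$$\lambda\kappa+w(1-c-w)=2w(1-\max\{c,w\})\ge0 .$$

*The input distribution.* Set $\mu=1$ and $h=0$ on the empty word. For a letter $a$ followed by a word $x$, define

$$\mu(ax)=\mu(x)\frac{1+\lambda a\,h(x)}2,\qquad h(ax)=\frac{\kappa a+c\,h(x)}{1+\lambda a\,h(x)} .$$

Induction using (7), with $\tau=\lambda a\,h(x)$, gives $|\lambda h|\le w$ and $\mu>0$. Hence $P_b(x)=\mu(x)(1+b\,h(x))$ is nonnegative. Writing $s=ab$,

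$$P_b(ax)=\tfrac12\mu(x)\big[1+cb\,h(x)+s(\kappa+\lambda b\,h(x))\big].$$

Summing over $a$ gives $\frac{1+c}2P_b(x)+\frac{1-c}2P_{-b}(x)$. By induction, $P_b$ is a probability distribution at every length.

Since $c+u\lambda=X$ and $c-v\lambda=-Y$, we also obtain

$$\sum_aP_b(ax)\,V(t|ab)^{1/(1+\rho)}=f(t)\,P_{bt}(x),\qquad f(+)=A_+X,\quad f(-)=A_-Y .$$

Iterating gives $\sum_xP_b(x)W_b(y|x)^{1/(1+\rho)}=\prod_if(y_iy_{i-1})$. Raising to the power $1+\rho$ and summing over $y$ yields $G(\kappa)^n=e^{-nE_0(\rho)}$. ∎

## Appendix B: Proof of Lemma IV.1

Write $\theta=\theta_-(u)$, $Z_i=z_1+\dots+z_i$, and $\psi_0^u=b$.

*Exceptional positions.* Partition $\{0,\dots,n\}$ into cells by starting a new cell at each position where $z=+1$. In a cell $\{s,\dots,s+\ell\}$, the sequence $Z$ is nonincreasing. Call a position $i>s$ of this cell *exceptional* if either

- (E1) $i-s<\ell/K$; or
- (E2) $Z_s-Z_i<\theta\ell/K$, and $A_i(m)\le-\theta$ for some $m\le i-s$.

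At most $\ell/K$ positions satisfy (E1). To count (E2), take the last such position $i^*$ and its window of length $m$. Then take the last such position before that window, and continue. The windows are disjoint and cover all the (E2) positions. Their total length is at most $(Z_s-Z_{i^*})/\theta<\ell/K$.

Summing over the cells gives at most $2n/K$ exceptional positions.

The definitions are symmetric under $z\mapsto-z$, $b\mapsto-b$, $u\mapsto K+1-u$. Declare the positions given by the mirror construction exceptional too. Let $G$ be the set of stable positions that are not exceptional. It omits at most $\nu_u+4n/K$ positions.

*Claim.* If $i<k$ lie in $G\cup\{0\}$ and $\psi_i^u\ne\psi_k^u$, then $z_j=\psi_k^u$ for some $j\in(i,k]$.

By symmetry, assume that $\psi_i^u=-$ and $\psi_k^u=+$. Suppose that no $z_j$ with $j\in(i,k]$ equals $+1$. Then $i$ and $k$ lie in one cell $\{s,\dots,s+\ell\}$.

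We have $i>s$. Indeed, $i=s\ge1$ would give $\psi_i^u=z_s=+$. If $i=s=0$, then $b=-$ and no average at $k$ is positive, so $\psi_k^u=-$.

Since $k$ is stable, $\psi_k^{u+1}=+$. So there is $j_0$ such that

$$Z_k-Z_j>-\frac\theta K(k-j)\qquad\text{for }j_0\le j<k,\tag{8}$$

and one of the following holds:

- (i) $Z_k-Z_{j_0}\ge\theta_+(u+1)(k-j_0)$; or
- (ii) $j_0=0$ and $b=+$.

In both cases $j_0\le s$, because $Z$ is nonincreasing on the cell.

Taking $j=s$ in (8) gives $Z_s-Z_i\le Z_s-Z_k<\theta\ell/K$. As $i$ fails (E2), we get $Z_i-Z_j>-\theta(i-j)$ for $s\le j<i$.

For $j_0\le j<s$, the failure of (E1) gives $k-j\le\ell+s-j\le K(i-j)$. So (8) yields

$$Z_i-Z_j\ge Z_k-Z_j>-\theta(i-j).$$

Thus $A_i(m)>-\theta$ for all $m\le i-j_0$. In case (i) we also have

$$Z_i-Z_{j_0}\ge Z_k-Z_{j_0}\ge\theta_+(u)(i-j_0).$$

In either case $\psi_i^u=+$, a contradiction. This proves the claim.

*Construction of $y$.* Put $y=\psi^u$ on $G\cup\{0\}$. Between consecutive elements with equal signs, keep $y$ constant. Between consecutive elements with different signs, switch once, at a position supplied by the claim. After the last element, keep $y$ constant. The resulting sequence is admissible. ∎

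## Appendix C: Proof of Lemma IV.2

We use Bishop's upcrossing inequality [14]; see also [15]. Let $\tau$ be a measure preserving map of a probability space, let $f$ be integrable, and let $a<a'$. Then the expected number of upcrossings of $(a,a')$ by the averages $\frac1\ell\sum_{j<\ell}f\circ\tau^j$ is at most $\mathbf E(f-a)^+/(a'-a)$.

Fix $x$ and put $f_i=\omega_ix_i$. Let $\bar f_i(\ell)$, $\ell\le i$, be the backward averages of $f$. They form an initial segment of the ergodic averages for the shift $i\mapsto i-1$ on $\mathbb Z_n$.

Divide $[-1,1]$ into $2q$ intervals of length $1/q$, and apply the inequality to $f$ and $-f$. Averaged over $i$, the total number of crossings of these intervals, in either direction, is at most $2q\cdot2\cdot2q=8q^2$.

Consider the grid of lengths $\lceil(1+1/q)^j\rceil\le n$, $j\ge0$. It has $O(q\ln n)$ points. If $\ell'$ is the last grid point not exceeding $\ell$, then

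$$|\bar f_i(\ell)-\bar f_i(\ell')|\le2(\ell-\ell')/\ell\le2/q .$$

Scan the grid points up to $i$, keeping an estimate that starts at $\bar f_i(1)=f_i$. Whenever the average is more than $2/q$ from the estimate, reset the estimate to the nearest multiple of $1/q$. Let $T_i(x)$ consist of $x_i$ and the list of resets, each with its grid point and new value. This proves (a).

Each reset requires a new crossing of one of the $2q$ intervals. Each can be described in a prefix code with $\ln\ln n+O(\ln q)$ nats. So, for every $x$, the description length of $T_i(x)$ averaged over $i$ is at most

$$8q^2\big(\ln\ln n+O(\ln q)\big)+O(1).$$

Entropy is at most expected description length, which gives (b) for large $n$. ∎
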